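\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Optimal Precision Exponents for Dispersion Control in Multilevel Assignment under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Precision Exponents for Dispersion Control}
\institute{}
\maketitle

\begin{abstract}
Bhadoriya, Deka and Sundar control the dispersion of agents' loads with a family of convex constraints, indexed by a fairness level $\varepsilon$ and a norm $p$, and single out the linear member $p=\infty$ as computationally attractive. This article studies how fast the resulting assignment problems can be solved in the worst case. Fix the number $n$ of agents, the norm, and a rational $\varepsilon\in(0,1)$. We give algorithms that return an assignment of at most the optimal cost and of fairness level at least $\varepsilon-\delta$. Their running time is $\delta^{-E}$ times a polynomial in the input length and $\log(1/\delta)$, where $E=n/2$ for every integer $p\geqslant2$ and $E=\lceil\varepsilon(n-1)\rceil$ for $p=\infty$. Under the Strong Exponential Time Hypothesis (SETH), neither exponent can be lowered for multilevel assignment, where an agent may offer several processing times for a task. With one time per agent and task, the exponents are optimal under SETH for $n\leqslant3$. They are also optimal, for every $n$ and unconditionally, among dynamic programs that prune partial assignments without looking ahead. In particular, under SETH and with three agents, the linear model has a smaller exponent than every conic model when $\varepsilon\leqslant1/2$ and a larger one when $\varepsilon>1/2$.
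\end{abstract}

\section{Introduction}\label{sec:introduction}
Measures of inequality were first devised to describe a distribution after the fact: the Gini coefficient summarizes incomes, and Jain's index \cite{jain} summarizes shares of a computing resource. Once such a measure is written into an optimization problem as a constraint, its geometry affects the cost of finding a solution. Extending the second-order cone model of \cite{sundar}, Bhadoriya, Deka and Sundar \cite{bds} proposed a family of constraints, called $(\varepsilon,p)$-fairness, that compare the $\ell_p$-norm of a load vector with its sum. The constraint is conic for finite $p$ and linear for $p=\infty$. They proved that the models are nested and tested them on an assignment problem with five agents. The linear model was usually the fastest, and they favor it on computational grounds.

Those experiments use random data, and the only worst-case statement in \cite{bds} is NP-hardness, which does not tell the models apart. A finer comparison starts from the fact that a solver enforces a constraint only up to a tolerance $\delta$. For a fixed number of agents the problem can then be solved in time polynomial in $1/\delta$.\footnote{The hardness argument in \cite{bds} uses the two-way partition problem, which is described there as strongly NP-complete. That problem has a pseudopolynomial algorithm, so there is no conflict.} The least possible degree of this polynomial measures how far any solution method for a given model can be improved. We show that it depends on the model, and that the linear model is not always the best one.

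\subsection{Literature Review}\label{subsec:lit}
Two lines of work bear on the question, one on algorithms and one on lower bounds.

The first begins with Horowitz and Sahni \cite{hs}, who schedule a fixed number of unrelated machines by processing the tasks in order and merging partial load vectors that are close to each other. Woeginger \cite{woeginger} gives a general account of this trimming technique. Related schemes handle $\ell_p$-norms \cite{aerw} and other functions of several linear objectives \cite{ms}. For the present problem, rounding all $n$ loads and keeping the cheapest vector in each cell gives a running time proportional to $\delta^{-n}$. Convex geometry suggests that a square root can be saved, since a step of length $\sqrt\delta$ along a tangent plane leaves a smooth surface by only $O(\delta)$. This saving appears in Dudley's approximation of convex bodies \cite{dudley}, in coresets \cite{ahv}, and in max-plus approximation of value functions \cite{gmq}, and we borrow the idea. The difficulty in a dynamic program is that the relevant tangent plane depends on tasks that have not been assigned yet.

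The second line derives lower bounds from the Exponential Time Hypothesis (ETH) and its strong form SETH \cite{ip,ipz}. Chen, Tao and Verschae \cite{ctv} treat $\ell_p$-norm load balancing under ETH when the number of machines is part of the input. Abboud et al.\ \cite{abhs} determine the exponent of Subset Sum under SETH. The closest work is that of Bringmann, D\"urr and W\k{e}grzycki \cite{bdw}, who show under SETH that the classical pseudopolynomial algorithms for several scheduling problems on a fixed number of machines are optimal. They leave the same question open for bin packing, where an item communicates with only one bin. Our encodings of satisfiability follow \cite{abhs,bdw}: variables are grouped into blocks, the blocks are spread over the agents, and consistency is checked by Behrend's sum-of-squares argument \cite{behrend}. What has to be added is a way of making one scale-invariant fairness constraint test the right number of digits.

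\subsection{Contributions}\label{subsec:contributions}
For fixed $n$, $p$ and rational $\varepsilon\in(0,1)$, we give algorithms whose running time depends on the tolerance as $\delta^{-E}$, up to logarithmic factors, where
\begin{gather}
E\;\triangleq\;\begin{cases} n/2 & \text{if } 2\leqslant p<\infty,\\ \lceil \varepsilon(n-1)\rceil & \text{if } p=\infty\end{cases}\label{eq:E}
\end{gather}
(Theorem~\ref{thm:upper}). For the conic models this halves the exponent of direct trimming. We then prove that, under SETH, $E$ is optimal for all these parameters in the multilevel assignment problem (Theorem~\ref{thm:seth}).

For the single-level problem of \cite{bds}, we prove that $E$ is optimal under SETH when $n\leqslant3$, and also when $p=\infty$ and $E\leqslant 2$. For all parameters it is optimal within an absolute constant factor under ETH (Theorem~\ref{thm:maap}). It is exactly optimal, with no hypothesis, for dynamic programs that prune without looking ahead (Theorem~\ref{thm:list}). We do not determine the exact exponent of unrestricted algorithms in the remaining single-level cases. Finally, we show under SETH that a bound on the Gini coefficient, the main convex alternative discussed in \cite{bds}, needs exponent at least $n-1$ in the multilevel problem (Proposition~\ref{prop:gini}).

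\section{Model Development}\label{sec:model}
We fix an integer $n\geqslant2$, a norm $p\in\{2,3,\dots\}\cup\{\infty\}$ and a rational $\varepsilon\in(0,1)$. Constants and degrees of polynomials may depend on them. Let $\bm e$ be the all-ones vector, $\bm e_a$ the $a$th unit vector, $S(\bm t)=\bm e^\intercal\bm t$, and $D_p=n^{1-1/p}-1$. The set of at least $(\varepsilon,p)$-fair vectors \cite{bds} is
\begin{gather*}
\mathcal X(\varepsilon,p)\triangleq\bigl\{\bm t\in\mathbb R^n_{\geqslant0}:(1+\varepsilon D_p)\|\bm t\|_p\leqslant S(\bm t)\bigr\}.
\end{gather*}
Put $\kappa=1+\varepsilon D_p\in(1,n^{1-1/p})$ and $g(\bm t)=\kappa\|\bm t\|_p-S(\bm t)$. For $\bm t\geqslant\bm 0$ and $0\leqslant\delta<\varepsilon$,
\begin{gather}
\bm t\in\mathcal X(\varepsilon-\delta,p)\iff g(\bm t)\leqslant\delta D_p\|\bm t\|_p.\label{eq:tol}
\end{gather}

An instance of the \emph{multilevel assignment problem} has $m\geqslant1$ tasks, each with a non-empty list of \emph{options}. An option is a vector $\tau\bm e_a$ with rational $\tau>0$, meaning that agent $a$ completes the task in time $\tau$. The name follows \cite{laguna}, where an agent can work at several levels of efficiency. An \emph{assignment} picks one option per task, its \emph{load vector} $\bm t$ is the sum of the options picked, and its cost is $S(\bm t)$. The multi-agent assignment problem (MAAP) of \cite{bds} is the case in which each task has exactly one option per agent. An instance is \emph{feasible} if some load vector lies in $\mathcal X(\varepsilon,p)$, and $\OPT$ is then the least cost of such a vector. We write $L$ for the binary length of the instance.

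\begin{definition}\label{defn:exponent}
Precision exponent -- Let $0<\delta<\varepsilon$ be the reciprocal of an integer. A \emph{$\delta$-solution} of a feasible instance is an assignment whose load vector satisfies
\begin{gather*}
\bm t\in\mathcal X(\varepsilon-\delta,p)\quad\text{and}\quad S(\bm t)\leqslant\OPT .
\end{gather*}
An algorithm has \emph{exponent} $c\geqslant 0$ if, given an instance and $\delta$, it runs in time $\delta^{-c}\,(L+\log(1/\delta))^{O(1)}$ and returns a $\delta$-solution whenever the instance is feasible.
\end{definition}
This is the guarantee that outer approximation gives when it is stopped at tolerance $\delta$, since the optimal value of a relaxation never exceeds $\OPT$.

\begin{remark}\label{rem:norm}
{\it Normalization} -- Fairness is unaffected when all times are multiplied by a common factor. The optimum lies between the smallest time and the sum of all times, so one of $O(L)$ powers of two rescales the instance to $n\leqslant\OPT\leqslant2n$. Our algorithms try every such scale, produce a list of assignments for each, and return the cheapest one whose load vector lies in $\mathcal X(\varepsilon-\delta,p)$. This test compares algebraic numbers of bounded degree and takes polynomial time. It therefore suffices to show that the list contains a $\delta$-solution when $n\leqslant\OPT\leqslant2n$.
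\end{remark}

We use two standard hypotheses \cite{ip,ipz}. ETH asserts that, for some $\gamma>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\gamma N})$. SETH asserts that for every $\gamma<1$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{\gamma N})$.

\section{Theoretical Properties}\label{sec:theory}
Sections~\ref{subsec:conic} and~\ref{subsec:linear} give the algorithms. The first exploits the smoothness of the conic models, and the second exploits the fact that few of the linear inequalities can be tight at once. Section~\ref{subsec:registers} shows that a fairness constraint with tolerance $\delta$ can test about $E\log_2(1/\delta)$ bits of exact linear equations. Section~\ref{subsec:lower} deduces the matching lower bound.

\subsection{Upper Bound for the Conic Models}\label{subsec:conic}
Let $p<\infty$. We describe a vector $\bm t$ by its mean $s(\bm t)=S(\bm t)/n$ and its deviations $\pi\bm t=(t_a-s(\bm t))_{a<n}\in\mathbb R^{n-1}$. With $\iota\bm x=(x_1,\dots,x_{n-1},-\sum_ix_i)$ we have $\bm t=s(\bm t)\bm e+\iota\pi\bm t$. The set
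\begin{gather*}
\mathcal B=\{\bm x\in\mathbb R^{n-1}:\kappa\|\bm e+\iota\bm x\|_p\leqslant n\}
\end{gather*}
is compact and convex, and $\bm 0$ is in its interior because $\kappa n^{1/p}<n$. Its gauge $\phi(\bm x)=\inf\{\tau>0:\bm x\in\tau\mathcal B\}$ is positively homogeneous and subadditive. A load vector lies in $\mathcal X(\varepsilon,p)$ exactly when
\begin{gather*}
G(\bm t)\triangleq\phi(\pi\bm t)-s(\bm t)\leqslant0.
\end{gather*}
Write $\|\cdot\|$ for the maximum norm. By Lemma~\ref{lem:gauge} in Appendix~\ref{app:conic}, there is an integer $\Lambda\geqslant1$ such that, for all $\bm x\neq\bm 0$ and all $\bm\zeta$,
\begin{gather}
\Lambda^{-1}\|\bm x\|\leqslant\phi(\bm x)\leqslant\Lambda\|\bm x\|,\qquad \bm\zeta^\intercal\nabla^2\phi(\bm x)\bm\zeta\leqslant\Lambda\|\bm\zeta\|^2/\|\bm x\|.\label{eq:Lambda}
\end{gather}
Set
\begin{gather*}
q=\bigl\lceil24\Lambda\sqrt{n/\delta}\,\bigr\rceil,\quad\rho=\frac1{16\Lambda},\quad\sigma=\frac{\rho}{4m},\quad h=\frac\sigma q,\quad\eta=\frac1{mq^2},\\
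\mathcal Z=\{\bm z\in h\mathbb Z^{n-1}: z_i\in\sigma\mathbb Z\text{ for some }i\}.
\end{gather*}

A \emph{state} at stage $j$ is a pair $(\bm u,\bm z)$. Here $\bm u$ is the load vector of a stored assignment of the first $j$ tasks, and $\bm z\in\mathcal Z$. The \emph{forecast} of the state is $\bm y=\pi\bm u-\bm z$, and its \emph{height} is $\phi(\bm y)-s(\bm u)$. The forecast is a guess of the direction of the final deviations, and so of the relevant tangent plane. Enumerating forecasts and partial loads separately would forfeit the square-root saving. We index states only by their difference $\bm z$, in the spirit of Minty's parametrization of a monotone relation \cite{minty}.

The states at stage $0$ are all pairs $(\bm 0,\bm z)$ with $\bm z\in h\mathbb Z^{n-1}$ and $\|\bm z\|=2\rho$. These $\bm z$ lie in $\mathcal Z$ because $2\rho\in\sigma\mathbb Z$. Stage $j$ is computed in two steps.
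\begin{enumerate}
\item \emph{Extension.} Take each state $(\bm u,\bm z)$ of stage $j-1$, with forecast $\bm y$, and each option $\bm o$ of task $j$ with $s(\bm u+\bm o)\leqslant2$. Choose $i$ with $|y_i|=\|\bm y\|$, and the least $\lambda\geqslant0$ for which coordinate $i$ of $\bm z+\pi\bm o+\lambda\bm y$ lies in $\sigma\mathbb Z$. Round all coordinates of this vector down to multiples of $h$, obtaining $\bm z'\in\mathcal Z$. Create the successor $(\bm u+\bm o,\bm z')$.
\item \emph{Pruning.} Label each successor with a multiple of $\eta$ that is within $\eta$ of its height. Among the successors with the same $\bm z'$ and the same label, keep one of least cost.
\end{enumerate}

\begin{proposition}\label{prop:conic}
Every stage has $O(m^n\delta^{-n/2})$ states, and each successor and its label are computed in polynomial time. If $n\leqslant\OPT\leqslant2n$, then some state of stage $m$ stores a $\delta$-solution.
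\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:conic}. \qed
\end{proof}

\subsection{Upper Bound for the Linear Model}\label{subsec:linear}
Let $p=\infty$ and $k=\lceil\varepsilon(n-1)\rceil$. Since $\kappa=1+\varepsilon(n-1)$, we have $k<\kappa\leqslant k+1\leqslant n$. On non-negative vectors $g=\max_ag_a$, where $g_a(\bm t)=\kappa t_a-S(\bm t)$ is linear. Only $k$ of these functions have to be tracked accurately.

\begin{proposition}\label{prop:linear}
In time $\delta^{-k}(L+\log(1/\delta))^{O(1)}$ one can compute a list of assignments that contains a $\delta$-solution if $n\leqslant\OPT\leqslant2n$.
\end{proposition}
\begin{proof}
Let $\bm t^*$ be an optimal load vector. By trying all orders of the agents we may assume $t^*_1\geqslant\dots\geqslant t^*_n$. Fix a rational $\gamma\in(0,1/n]$ with $(1+\gamma)\kappa\leqslant(1-\gamma)(\lfloor\kappa\rfloor+1)$. Process the tasks in order, extend each stored partial load vector by each option, and discard vectors of cost above $2n$. Give a vector $\bm u$ the key formed by
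\begin{gather*}
\lfloor 2m\,g_a(\bm u)/\delta\rfloor\quad(a\leqslant k)\qquad\text{and}\qquad\lfloor\log_{1+\gamma/(2m)}u_a\rfloor\quad(a\leqslant n),
\end{gather*}
with a special symbol for $u_a=0$. Keep a cheapest vector for each key. There are $O((m/\delta)^k(mL)^n)$ keys, which gives the running time.

Follow the options of the optimal assignment, and after each task replace the partial load vector by the one kept for its key. A replacement does not raise the cost. It changes $g_a$ by at most $\delta/(2m)$ for $a\leqslant k$, and it changes each coordinate of the completed load vector by a factor of at most $1+\gamma/(2m)$ in either direction. Hence the final list contains a vector $\bm t$ with
\begin{gather*}
S(\bm t)\leqslant\OPT,\qquad|g_a(\bm t)-g_a(\bm t^*)|\leqslant\delta/2\ \ (a\leqslant k),\qquad|t_a-t_a^*|\leqslant\gamma t_a^*\ \ (a\leqslant n).
\end{gather*}
For $a\leqslant k$ this gives $g_a(\bm t)\leqslant\delta/2$. For $a>\kappa$ we use $t_a^*\leqslant\OPT/a$ to obtain
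\begin{gather*}
g_a(\bm t)\leqslant\bigl((1+\gamma)\kappa/a-(1-\gamma)\bigr)\OPT\leqslant0.
\end{gather*}
The only other possibility is $a=\kappa=k+1$. In that case put $T(\bm t)=\sum_{b>\kappa}t_b$, so that $\sum_{b\leqslant\kappa}g_b=-\kappa T$ identically. At $\bm t^*$ the last term of this sum is the smallest, so $g_\kappa(\bm t^*)\leqslant-T(\bm t^*)$. Subtracting the identity at $\bm t^*$ from the identity at $\bm t$ gives
\begin{gather*}
g_\kappa(\bm t)\leqslant g_\kappa(\bm t^*)+\kappa\gamma T(\bm t^*)+k\delta/2\leqslant k\delta/2 .
\end{gather*}
Finally, $k\leqslant D_\infty$ and $\|\bm t\|_\infty\geqslant(1-\gamma)t_1^*\geqslant1/2$, so \eqref{eq:tol} holds. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
The multilevel assignment problem, and hence the MAAP, has a deterministic algorithm with the exponent $E$ of \eqref{eq:E}.
\end{theorem}
\begin{proof}
Combine Remark~\ref{rem:norm} with Propositions~\ref{prop:conic} and~\ref{prop:linear}. \qed
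\end{proof}

\subsection{Testing Equations with a Fairness Constraint}\label{subsec:registers}
All our lower bounds pass through one intermediate problem.

\begin{definition}\label{defn:register}
Register system -- Let $k\geqslant1$ and $R\in\{k,k+1\}$. There are \emph{workers} $1,\dots,k$, an \emph{anchor}, and \emph{registers} $1,\dots,R$. Register $a\leqslant k$ is \emph{private}: only worker $a$ may write to it. Register $k+1$, if present, is \emph{shared} by all workers. The anchor may write to no register.

A \emph{register system} consists of a target $\bm b\in\mathbb Z^R$ and tasks with non-empty lists of options. An option has an owner (a worker or the anchor), an integer weight $w$, and a vector $\bm v\in\mathbb Z^R_{\geqslant0}$ supported on registers to which the owner may write. A \emph{selection} picks one option per task, and it is \emph{exact} if its vectors sum to $\bm b$. An integer $W\geqslant1$ is a \emph{width} of the system if $\|\bm b\|+\|\sum\bm v\|\leqslant W$ for every selection. The system is \emph{simple} if no task has two options with the same owner.
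\end{definition}
Unless stated otherwise, we take
\begin{gather}
(k,R)=(n-1,n)\ \text{ if }p<\infty,\qquad(k,R)=(E,E)\ \text{ if }p=\infty.\label{eq:kR}
\end{gather}

\begin{proposition}\label{prop:embed}
From a register system and a width $W$, given in binary, one can construct in polynomial time a multilevel instance and a tolerance with $1/\delta=\Theta(W^{R/E})$ such that the following hold.
\begin{enumerate}
\item[(a)] The instance has the tasks of the system, followed by at most $n+1$ further tasks. Only these further tasks depend on $\bm b$.
\item[(b)] If an exact selection exists, then the instance is feasible and every $\delta$-solution restricts to an exact selection of minimum weight. Moreover, $\OPT\in[V,2V]$ for a number $V$ that depends only on $W$.
\item[(c)] If the system is simple, then the instance is a MAAP instance.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:embed}. \qed
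\end{proof}

The construction gives one agent a large fixed load. Fairness then bounds the total load of the others from below, while the objective bounds it from above. For finite $p$ this fixes their total to relative accuracy about $\delta$, and curvature fixes each load to about $\sqrt\delta$. These are the two scales on which the algorithm of Section~\ref{subsec:conic} works.

To build register systems we pack several equations into each register. Consider tasks with owned options, and an ordered list of $I$ equations $\sum_jf_i(o_j)=\bar f_i$ in the selected options $o_j$, with integer data and $f_i\geqslant0$. We say that equation $i$ may be \emph{placed} in a register if every option with $f_i(o)\neq0$ has an owner who may write to it. A positive integer $B_i$ is a \emph{radix} for equation $i$ if the two sides differ by less than $B_i$ at every selection that satisfies all earlier equations.

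\begin{proposition}\label{prop:pack}
Suppose that every equation is placed in a register and has a radix, and that $|\bar f_i|+\sum_jf_i(o_j)\leqslant P$ for all $i$ and all selections. Then the solutions of the equations are the exact selections of a register system with the same tasks and owners. It has width $IPB$, where $B$ is the largest product of the radices placed in one register.
\end{proposition}
\begin{proof}
Let $\Pi_i$ be the product of the radices of the earlier equations in the register of equation $i$. Multiply equation $i$ by $\Pi_i$, and add the equations within each register. This defines the vectors and the target, and gives the width. Every solution is exact. Conversely, suppose that an exact selection violates some equation, and let $i$ be the first one. Reading its register modulo $\Pi_iB_i$ shows that the two sides of equation $i$ differ by a non-zero multiple of $B_i$. This contradicts the definition of a radix. \qed
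\end{proof}

\subsection{Matching Lower Bound}\label{subsec:lower}
\begin{theorem}\label{thm:seth}
Assume SETH. For every $n\geqslant2$, $p\in\{2,3,\dots\}\cup\{\infty\}$ and rational $\varepsilon\in(0,1)$, the multilevel assignment problem has no algorithm with exponent $c<E$.
\end{theorem}
\begin{proof}
Take a CNF formula with $N$ variables and $J\geqslant2$ non-empty clauses. Let $K$ be a large constant divisible by $R$. After adding unused variables, split the variables into $K$ blocks of size $\lceil N/K\rceil$. Identify the truth assignments of a block with $\{0,\dots,M-1\}$, where $M=2^{\lceil N/K\rceil}$. Allot $K/R$ blocks to each register. All options that concern a block are owned by a worker who may write to its register.

Each clause is a task. It has an option $(i,\alpha)$ whenever the value $\alpha$ of block $i$ satisfies the clause, and this option casts one \emph{vote} for $\alpha$ in block $i$. Each block $i$ is also a task. It has an option $(l,\alpha)$ for every $0\leqslant l\leqslant J$ and $0\leqslant\alpha<M$, which \emph{declares} $\alpha_i=\alpha$ and casts $l$ votes for $\alpha$ in block $i$. Let $\mathcal V_i$ be the multiset of votes in block $i$. We impose, in this order,
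\begin{align}
|\mathcal V_i|&=J&&\text{for each block},\label{eq:v1}\\
\sum_{\alpha\in\mathcal V_i}\alpha+J(M-\alpha_i)&=JM&&\text{for each block},\label{eq:v2}\\
\sum_{i}\Bigl(\sum_{\alpha\in\mathcal V_i}\alpha^2+J(M^2-\alpha_i^2)\Bigr)&=\frac KR\,JM^2&&\text{for each register},\label{eq:v3}
\end{align}
where the outer sum in \eqref{eq:v3} runs over the blocks of that register. Each equation is placed in the register of the blocks it involves.

Given \eqref{eq:v1} and \eqref{eq:v2}, the two sides of \eqref{eq:v3} differ by $\sum_i\sum_{\alpha\in\mathcal V_i}(\alpha-\alpha_i)^2$. So in a solution every vote agrees with the declared value, and the declared values satisfy every clause. Conversely, given a satisfying assignment, each clause votes in a block that satisfies it, and the block tasks supply the missing votes. The equations are therefore solvable exactly when the formula is satisfiable.

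The three kinds of equations have radices $J+1$, $JM$ and $KJM^2$, and $P=O(KJM^2)$. Proposition~\ref{prop:pack} gives a register system of size $M(J+N)^{O(1)}$ and width $W\leqslant J^{O(K)}M^{K/R+4}$. Apply Proposition~\ref{prop:embed}, run an algorithm with exponent $c$, and check whether its output restricts to an exact selection. Since $\delta^{-c}=O(W^{cR/E})$, this decides satisfiability in time
\begin{gather*}
M^{cK/E+O(1)}(J+N)^{O(K)}=2^{(c/E+O(1/K))N}(J+N)^{O(K)},
\end{gather*}
where the constants in the exponents do not depend on $K$. If $c<E$, a large $K$ contradicts SETH. \qed
\end{proof}

\section{Multi-Agent Assignment Problem}\label{sec:maap}
The proof of Theorem~\ref{thm:seth} gives one agent many options for the same task. We now turn to the problem of \cite{bds}, where this is not allowed.

\subsection{Conditional Lower Bounds}\label{subsec:conditional}
A choice among many options can be imitated by many tasks that are contested by two agents. To state this precisely, fix $r$ and a multiple $K$ of $R$. A \emph{constraint problem} has $K$ variables with values in $\{0,\dots,M-1\}$, and $K/R$ of the variables are allotted to each register. A constraint consists of a \emph{scope} of at most $r$ variables and a list of allowed tuples with integer weights. Distinct constraints have distinct scopes. A solution gives an allowed tuple to every scope, and its weight is the sum of the weights of these tuples.

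\begin{proposition}\label{prop:csp}
Suppose that each scope meets at most two private registers. Then one can construct in polynomial time a simple register system, with $O(M^r)$ tasks and width $O(M^{K/R+2r+4})$, whose exact selections encode the solutions and have the same weights. The implied constants depend on $K$ and $r$.
\end{proposition}
\begin{proof}
Give each constraint $C$ two distinct owners. If its scope meets two private registers, take their workers. Otherwise let the first owner be a worker who may write to all registers that the scope meets, and let the second be the anchor. For each allowed tuple $\bm\tau$ of $C$ create a task with two options. The option ``take'' belongs to the first owner and carries the weight of $\bm\tau$. The option ``leave'' belongs to the second owner and has weight zero. Impose the following equations in order.
\begin{enumerate}
\item For each worker $a$, the number of tuples it takes equals the number of constraints of which it is the first owner. This is placed in register $a$ and has radix $O(M^r)$.
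\item For each constraint, exactly one tuple is taken. This is placed in the register of the first owner. Given the previous equations, it has radix $O(1)$.
\item For each variable that lies in some scope, let $x_0,x_1,\dots$ be its values in the tuples taken, in a fixed order of the constraints. Require $\sum_l(x_l-x_0)=0$. This is placed in the register of the variable and has radix $O(M)$.
\item For each register, require that the quantities $\sum_l(x_l^2-x_0^2)$ of its variables sum to zero. This is placed in that register and has radix $O(M^2)$.
\end{enumerate}
We must write the last two kinds with non-negative coefficients and permitted owners. Each is a sum of terms $f(\bm\tau_C)$, where $\bm\tau_C$ is the tuple taken for a constraint whose scope meets the register, and $|f|\leqslant F=O(M^2)$. Let $\chi_{\bm\tau}\in\{0,1\}$ indicate that $\bm\tau$ is taken. When exactly one tuple of $C$ is taken, $f(\bm\tau_C)$ differs by a known constant from each of
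\begin{gather*}
\sum_{\bm\tau}(F+f(\bm\tau))\,\chi_{\bm\tau}\qquad\text{and}\qquad\sum_{\bm\tau}(F-f(\bm\tau))\,(1-\chi_{\bm\tau}).
\end{gather*}
The first expression uses only options of the first owner, and the second only options of the second. One of the two owners may write to the register, and we use the corresponding expression.

Given the third kind of equation, the fourth says that $\sum\sum_l(x_l-x_0)^2=0$. Hence the equations hold exactly when one tuple is taken per constraint and these tuples agree. Proposition~\ref{prop:pack} applies with $P=O(M^{r+2})$ and $B=O(M^{K/R+r+2})$. \qed
\end{proof}

\begin{theorem}\label{thm:maap}
Suppose that the MAAP has an algorithm with exponent $c$.
\begin{enumerate}
\item[(a)] If $n\leqslant3$, or if $p=\infty$ and $E\leqslant2$, then SETH implies $c\geqslant E$.
\item[(b)] ETH implies $c\geqslant\gamma_0E$ for a constant $\gamma_0>0$ that does not depend on $n$, $p$ or $\varepsilon$.
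\item[(c)] For every fixed $K$, a minimum-weight $K$-clique in an $M$-vertex graph with polynomially bounded integer edge weights can be found in time $O(M^{cK/E+c'})$, where $c'$ does not depend on $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:embed} and~\ref{prop:csp}, a constraint problem with polynomially bounded weights whose scopes meet at most two private registers is solved in time $O(M^{cK/E+O(r)})$. The constant in $O(r)$ does not depend on $K$.

In case (a) we have $k\leqslant2$, so the condition on scopes always holds. Split the $N$ variables of an $r$-CNF formula into $K$ blocks, and merge the clauses that involve the same set of blocks into one constraint. With $M=2^{\lceil N/K\rceil}$, this solves $r$-SAT in time $O(2^{(c/E+O(r/K))N})$. For each $r$ we may take $K$ as large as we wish, so $c<E$ contradicts SETH.

For $r=2$ the condition on scopes holds for every $k$. Splitting the vertices of an $N$-vertex graph into $K$ blocks expresses 3-colorability as such a problem with $M=3^{\lceil N/K\rceil}$. ETH excludes time $O(3^{\gamma_0N})$ for 3-colorability for some $\gamma_0>0$ \cite{ipz}, which proves (b). For (c), use one variable per vertex of the clique, padded with unused variables, and allow each pair of clique variables to take the two ends of an edge, with the weight of that edge. \qed
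\end{proof}

By part (c), any exponent below $E$ would beat exhaustive search for cliques by a polynomial factor. To our knowledge, this has been done only with algebraic algorithms for matrix products: by \cite{np} for unweighted graphs, and through the recent subcubic shortest-path algorithm of \cite{avw} for weighted ones. In view of the latter result, we state (c) as a reduction and assume no hardness of weighted cliques.

\subsection{An Unconditional Bound for Dynamic Programs}\label{subsec:list}
Given $m$, $\delta$ and the scale of $\OPT$, both of our algorithms decide which assignments of the first $j$ tasks to keep without reading the later tasks. No method of this kind has an exponent below $E$, whatever rule it uses for pruning.

\begin{theorem}\label{thm:list}
For every sufficiently small $\delta$ there is a family of feasible MAAP instances with the following properties. The instances have the same number $O(\log(1/\delta))$ of tasks, their optimal values are within a factor of two, and they share an initial segment of tasks. Any set of assignments of that segment that contains the restriction of a $\delta$-solution of every instance has $\Omega(\delta^{-E})$ elements.
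\end{theorem}
\begin{proof}
For each register and each $0\leqslant i<l$, create a task with two options of weight zero. One belongs to a permitted worker and adds $2^i$ to the register, and the other belongs to the anchor. For each target $\bm b\in\{0,\dots,2^l-1\}^R$ this is a simple system of width $W=2^{l+1}$. It has a unique exact selection, and distinct targets give distinct selections. Take the largest $l$ for which the tolerance of Proposition~\ref{prop:embed} is at least $\delta$, so that $2^{lR}=\Theta(\delta^{-E})$. A $\delta$-solution is also a solution for that larger tolerance. By Proposition~\ref{prop:embed}, the resulting instances have the stated properties, and the set must contain all $2^{lR}$ selections. \qed
\end{proof}

\section{Comparison of the Models}\label{sec:comparison}
\subsection{Choice of $\varepsilon$ and $p$}
The exponent of the conic models depends on neither $\varepsilon$ nor $p$, whereas that of the linear model climbs from $1$ to $n-1$ as $\varepsilon$ grows. The linear model has the larger exponent exactly when $\varepsilon>\lfloor n/2\rfloor/(n-1)$, which for odd $n$ means $\varepsilon>1/2$. Table~\ref{tab:five} lists the values for five agents, the number used in \cite{bds}. These are worst-case statements for small $\delta$, and the factors polynomial in $m$ are large. They do not contradict the timings reported in \cite{bds} for random instances.

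\begin{table}[htbp]
\centering
\caption{The exponent $E$ for five agents. It is attained for the MAAP, and under SETH it is optimal for the multilevel problem.}
\label{tab:five}
\begin{tabular}{lcccc}
\hline
$\varepsilon$ & $(0,1/4]$ & $(1/4,1/2]$ & $(1/2,3/4]$ & $(3/4,1)$\\
\hline
$2\leqslant p<\infty$ & 2.5 & 2.5 & 2.5 & 2.5\\
$p=\infty$ & 1 & 2 & 3 & 4\\
\hline
\end{tabular}
\end{table}

\subsection{Bounding the Gini Coefficient}
A convex alternative to $(\varepsilon,p)$-fairness is the constraint
\begin{gather}
\sum_{a<b}|t_a-t_b|\leqslant\gamma(n-1)S(\bm t),\label{eq:gini}
\end{gather}
which bounds the normalized Gini coefficient by a fixed rational $\gamma\in(0,1)$. Define $\delta$-solutions as before, with $\gamma$ relaxed to $\gamma+\delta$. For $n\geqslant3$ the next bound exceeds the exponent of the conic models, whatever $\gamma$ is.

\begin{proposition}\label{prop:gini}
Assume SETH. With the constraint \eqref{eq:gini}, the multilevel assignment problem has no algorithm with exponent below $n-1$.
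\end{proposition}
\begin{proof}
Take a register system with $k=R=n-1$ and width $W$, and let agent $n$ be the anchor. Put $\mu=1+\gamma k$ and $\beta=\mu/(1-\gamma)>1$. Choose an integer $U=O(W)$ with $U>W$ and $(\beta-1)U>W+1$. An option of worker $a$ takes time $v_a$, and an option of the anchor takes time $0$. Add a task with a single option for each agent, of time $U-b_a+1/(2\mu k)$ for worker $a$ and $\beta U$ for the anchor.

For a selection with $\bm\Delta=\sum\bm v-\bm b$, the cost is a constant plus $\sum_a\Delta_a$, and the anchor has the largest load. Since $\beta-1=\gamma(k+\beta)$, the left side of \eqref{eq:gini} minus the right side equals
\begin{gather*}
\sum_{a<b\leqslant k}|\Delta_a-\Delta_b|-\mu\sum_{a\leqslant k}\Delta_a-\tfrac12 .
\end{gather*}
This is $-1/2$ if $\bm\Delta=\bm 0$. It is at least $1/2$ if $\bm\Delta\neq\bm 0$ and $\sum_a\Delta_a\leqslant0$. Add a common positive number to all times, small enough to change this quantity by less than $1/4$. All times are now positive, and the order of the costs is unchanged. Since $S(\bm t)=O(W)$, there is a tolerance with $1/\delta=O(W)$ for which every $\delta$-solution is exact whenever an exact selection exists. The proof of Theorem~\ref{thm:seth} now applies with $n-1$ in place of $R$ and $E$. \qed
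\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a fixed number of agents, precision in an $(\varepsilon,p)$-fairness constraint can be bought with exponent $n/2$ in the conic models and $\lceil\varepsilon(n-1)\rceil$ in the linear one. Under SETH these exponents are optimal for multilevel assignment, and for the MAAP with at most three agents. In these settings linearity helps when the fairness requirement is mild, while for three or more agents smoothness helps when it is strict (for $n=4$, for example, when $\varepsilon>2/3$). For the MAAP with more agents, a smaller exponent would require a method other than pruning without look-ahead, and would give a polynomial speed-up over exhaustive search for weighted cliques. Whether such a method exists remains open. The obstacle is that our single-level tasks pass information between only two agents, and it resembles the obstacle that \cite{bdw} identify for bin packing.

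\begin{appendices}

\section{Proof of Proposition \ref{prop:conic}}\label{app:conic}
We need two lemmas. The first collects the properties of the gauge.

\begin{lemma}\label{lem:gauge}
The function $\phi$ is twice continuously differentiable away from $\bm 0$, and \eqref{eq:Lambda} holds for some integer $\Lambda\geqslant1$. A load vector with $G(\bm t)\leqslant\frac{\delta}{3n}s(\bm t)$ lies in $\mathcal X(\varepsilon-\delta,p)$.
\end{lemma}
\begin{proof}
The function $\bm x\mapsto\|\bm e+\iota\bm x\|_p^p$ is convex, and it is of class $C^2$ because $p\geqslant2$. It equals $(n/\kappa)^p$ on the boundary of $\mathcal B$ and is smaller at $\bm 0$, so its radial derivative on the boundary is positive. The implicit function theorem, applied to $\|\bm e+\iota\bm x/\phi(\bm x)\|_p^p=(n/\kappa)^p$, shows that $\phi$ is $C^2$ away from $\bm 0$. The function $\phi$ is homogeneous of degree $1$ and its Hessian of degree $-1$, so compactness of the unit sphere gives \eqref{eq:Lambda}.

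For the last claim put $\theta=\delta/(3n)$ and $\bm t'=\bm t+\theta s(\bm t)\bm e$. Then $G(\bm t')\leqslant0$, so $\kappa\|\bm t\|_p\leqslant\kappa\|\bm t'\|_p\leqslant(1+\theta)S(\bm t)$. Thus $g(\bm t)\leqslant\theta S(\bm t)\leqslant\delta\|\bm t\|_p/3$. Since $D_p\geqslant\sqrt2-1>1/3$, \eqref{eq:tol} holds. \qed
\end{proof}

The second lemma is a form of the classical fact that a non-negative function with bounded second derivative varies slowly where it is small \cite{glaeser}.

\begin{lemma}\label{lem:round}
Let $\|\bm y\|,\|\bm r\|\geqslant3\rho/2$ and $c_0\leqslant\phi(\bm y+\bm r)$, and put $F(\bm\xi)=\phi(\bm y-\bm\xi)+\phi(\bm r+\bm\xi)-c_0$. If $\|\bm\zeta\|\leqslant h$, then
\begin{gather*}
F(\bm\zeta)\leqslant(1+1/m)F(\bm 0)+\eta.
\end{gather*}
\end{lemma}
\begin{proof}
By subadditivity, $F\geqslant0$ everywhere. Let $f(\tau)=F(\tau\bm\zeta)$ for $\tau\in[-m,1]$. Since $mh\leqslant\rho/4$, both arguments of $\phi$ have norm at least $\rho$ on this interval. By \eqref{eq:Lambda}, $f''\leqslant2\nu$, where $\nu=\Lambda h^2/\rho=1/(256m^2q^2)$. Hence $f(\tau)-\nu\tau^2$ is concave, and
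\begin{gather*}
f(0)\geqslant\frac{f(-m)-\nu m^2}{m+1}+\frac{m\,(f(1)-\nu)}{m+1}.
\end{gather*}
Using $f(-m)\geqslant0$, we obtain $f(1)\leqslant(1+1/m)f(0)+(m+1)\nu$. Finally, $(m+1)\nu\leqslant\eta$. \qed
\end{proof}

\paragraph{Number of states.}
In an extension we have $\bm z'=\bm z+\pi\bm o+\lambda\bm y+\bm\zeta$ with $\|\lambda\bm y\|\leqslant\sigma$ and $\|\bm\zeta\|\leqslant h\leqslant\sigma$. The new forecast is $(1-\lambda)\bm y-\bm\zeta$. By induction, every forecast at stage $j$ satisfies
\begin{gather}
\bigl|\,\|\bm y\|-2\rho\,\bigr|\leqslant2j\sigma\leqslant\rho/2.\label{eq:forecast}
\end{gather}
In particular $\bm y\neq\bm 0$, so $\lambda$ exists, and $\lambda<1$. Since $\bm u\geqslant\bm 0$ and $s(\bm u)\leqslant2$, the vectors $\bm z$ and the heights are bounded by a constant. Thus there are $O(\sigma^{-1}h^{-(n-2)})$ values of $\bm z$ and $O(1/\eta)$ labels. This gives $O(m^nq^n)=O(m^n\delta^{-n/2})$ states. All stored numbers have polynomial length. A label is found by bisection, because for $\tau>0$ the inequality $\phi(\bm y)\leqslant\tau$ is equivalent to $\kappa\|\tau\bm e+\iota\bm y\|_p\leqslant n\tau$.

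\paragraph{A chain of states.}
Assume $n\leqslant\OPT\leqslant2n$. Among the optimal assignments choose one that minimizes $G$. Let $\bm o_1,\dots,\bm o_m$ be its options and $\bm t^*$ its load vector, and put $G^*=G(\bm t^*)\leqslant0$. A load vector of cost at most $\OPT$ is either optimal or has $G>0$. Hence
\begin{gather}
G(\bm t)\geqslant G^*\quad\text{for every load vector with }S(\bm t)\leqslant\OPT.\label{eq:minimal}
\end{gather}
Put $\bm x^*=\pi\bm t^*$ and $\bm v_j=\sum_{i>j}\bm o_i$. Start from a state $(\bm u_0,\bm z_0)$ of stage $0$, to be chosen below. Let $(\bm u_j,\bm z_j)$ be the state that pruning keeps in the class of the successor of $(\bm u_{j-1},\bm z_{j-1})$ under $\bm o_j$. By induction $S(\bm u_j+\bm v_j)\leqslant\OPT$, so this successor is always created. Let $\bm y_j$ be the forecast of $(\bm u_j,\bm z_j)$, and define
\begin{gather*}
\bm r_j=\bm z_j+\pi\bm v_j,\qquad\Psi_j=\phi(\bm y_j)+\phi(\bm r_j)-s(\bm u_j+\bm v_j)-G^*.
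\end{gather*}
Since $\bm y_j+\bm r_j=\pi(\bm u_j+\bm v_j)$ and $\bm v_m=\bm 0$, subadditivity gives
\begin{gather}
G(\bm u_m)\leqslant\Psi_m+G^*.\label{eq:final}
\end{gather}

Consider step $j$, with its values of $\lambda$ and $\bm\zeta$, and put
\begin{gather*}
\bm y=(1-\lambda)\bm y_{j-1},\qquad\bm r=\bm r_{j-1}+\lambda\bm y_{j-1},\qquad c_0=s(\bm u_{j-1}+\bm v_{j-1})+G^*.
\end{gather*}
Define $F$ from these data as in Lemma~\ref{lem:round}. We record three facts. First, $c_0\leqslant\phi(\bm y+\bm r)$, by \eqref{eq:minimal} applied to the load vector $\bm u_{j-1}+\bm v_{j-1}$. Second, $F(\bm 0)\leqslant\Psi_{j-1}$, by homogeneity and subadditivity. Third, the successor has forecast $\bm y-\bm\zeta$, and pruning preserves $\bm z$ and raises the height by at most $2\eta$. Since $\Psi_j$ equals the height of $(\bm u_j,\bm z_j)$ plus $\phi(\bm r_j)-s(\bm v_j)-G^*$, this gives
\begin{gather}
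\bm r_j=\bm r+\bm\zeta,\qquad\Psi_j\leqslant F(\bm\zeta)+2\eta.\label{eq:step}
\end{gather}

\paragraph{Case 1: $\|\bm x^*\|\geqslant4\rho$.}
Put $\bar{\bm y}=2\rho\,\bm x^*/\|\bm x^*\|$, and obtain $\bm z_0$ by rounding the coordinates of $-\bar{\bm y}$ down to multiples of $h$. Since $2\rho\in h\mathbb Z$, we have $\|\bm z_0\|=2\rho$. Apply Lemma~\ref{lem:round} to the vectors $\bar{\bm y}$ and $\bm x^*-\bar{\bm y}$, with $c_0=\phi(\bm x^*)$ and $\bm\zeta=\bm z_0+\bar{\bm y}$. Both vectors are positive multiples of $\bm x^*$ of norm at least $2\rho$, so $F(\bm 0)=0$ and $\Psi_0\leqslant\eta$.

We also have $\|\bm r_0\|\geqslant2\rho-\sigma$ and $\|\bm r_j-\bm r_{j-1}\|\leqslant2\sigma$. Together with \eqref{eq:forecast}, this shows that the vectors $\bm y$ and $\bm r$ of step $j$ have norm at least $2\rho-2j\sigma\geqslant3\rho/2$. Lemma~\ref{lem:round} and \eqref{eq:step} now give $\Psi_j\leqslant(1+1/m)\Psi_{j-1}+3\eta$. Therefore
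\begin{gather*}
\Psi_m\leqslant3(\eta+3m\eta)\leqslant\frac{12}{q^2}\leqslant\frac{\delta}{3n}\cdot\frac\rho\Lambda .
\end{gather*}
The definition of $\Psi_m$, with $G^*\leqslant 0$, \eqref{eq:Lambda} and \eqref{eq:forecast}, gives
\begin{gather*}
s(\bm u_m)\geqslant\phi(\bm y_m)-\Psi_m\geqslant\frac{3\rho}{2\Lambda}-\Psi_m\geqslant\frac\rho\Lambda.
\end{gather*}
By \eqref{eq:final}, $G(\bm u_m)\leqslant\frac\delta{3n}s(\bm u_m)$. Lemma~\ref{lem:gauge} shows that $\bm u_m\in\mathcal X(\varepsilon-\delta,p)$.

\paragraph{Case 2: $\|\bm x^*\|<4\rho$.}
Take any state of stage $0$. Then $\|\bm y_0\|=2\rho$, $\|\bm r_0\|\leqslant6\rho$ and $s(\bm t^*)\geqslant1$, so $\Psi_0+G^*\leqslant8\Lambda\rho-1=-1/2$. Subadditivity and \eqref{eq:Lambda} give $F(\bm\zeta)\leqslant F(\bm 0)+2\Lambda h$ at every step. By \eqref{eq:final} and \eqref{eq:step},
\begin{gather*}
G(\bm u_m)\leqslant-\frac12+2m(\Lambda h+\eta)=-\frac12+\frac1{32q}+\frac2{q^2}<0,
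\end{gather*}
so $\bm u_m\in\mathcal X(\varepsilon,p)$.

In both cases $S(\bm u_m)\leqslant\OPT$, and the state $(\bm u_m,\bm z_m)$ stores a $\delta$-solution. \hfill\qed

\section{Proof of Proposition \ref{prop:embed}}\label{app:embed}
The workers are the agents $1,\dots,k$, and the anchor is agent $n$. A \emph{fixed task} is a task with a single option. For a selection we write $\bm\Delta=\sum\bm v-\bm b\in\mathbb Z^R$, so that $\|\bm\Delta\|\leqslant W$.

To \emph{normalize the weights to $\omega$} means to add a common constant that makes them positive, and then to scale them so that every selection has total weight in $(0,\omega]$. This preserves the order of the selections by weight. We write $\bar w$ for the normalized weight of a selection, and $w^*$ for its least value over exact selections. The constructions do not depend on whether an exact selection exists, but the analysis assumes that one does.

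\paragraph{The conic models.}
Here $k=n-1$, and register $n$ is shared. The convex function $\tau\mapsto g(1,\dots,1,\tau)$ is negative at $\tau=1$, and it tends to infinity because $\kappa>1$. So it has a unique zero $\beta>1$, at which its derivative is positive. By symmetry and Euler's identity for the homogeneous function $g$, the first $k$ partial derivatives at $(1,\dots,1,\beta)$ have a common value $-\mu<0$.

At a positive vector $\bm t$, the second derivative of the $\ell_p$-norm in a direction $\bm\xi$ is a positive multiple of
\begin{gather*}
\Bigl(\sum_at_a^p\Bigr)\Bigl(\sum_at_a^{p-2}\xi_a^2\Bigr)-\Bigl(\sum_at_a^{p-1}\xi_a\Bigr)^2.
\end{gather*}
By the Cauchy--Schwarz inequality this is positive unless $\bm\xi$ is parallel to $\bm t$. In particular it is positive when $\bm\xi\neq\bm 0$ and $\xi_n=0$. Taylor's theorem, compactness and homogeneity now give constants $c_1,c_2>0$ with the following property. If $U>0$, $\bm x\in\mathbb R^k$ and $\|\bm x\|\leqslant U/2$, then $\bm t^0=(U+x_1,\dots,U+x_k,\beta U)$ and $X=\sum_ax_a$ satisfy
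\begin{gather}
c_1\|\bm x\|^2/U\;\leqslant\;g(\bm t^0)+\mu X\;\leqslant\;c_2\|\bm x\|^2/U.\label{eq:taylor}
\end{gather}

Fix positive rationals $\theta,\omega$ and an integer $C\geqslant4$ with
\begin{gather*}
\theta\leqslant\min\Bigl\{\frac12,\frac{c_1}{8\mu}\Bigr\},\qquad\omega\leqslant\min\Bigl\{\frac14,\frac{\mu\theta}{8n}\Bigr\},\qquad C^2\geqslant\frac{8c_2}{\mu\theta}.
\end{gather*}
Put $Q=CW$ and $U=Q^2$, and compute by bisection a rational $A$ with $|A-\beta U|\leqslant\omega$. Normalize the weights to $\omega$. An option of worker $a$ takes time $Qv_a+v_n+w$, and an option of the anchor takes time $w$. Add a fixed task of time $U-Qb_a+(\theta-b_n)/k>0$ for each worker $a$, and one of time $A$ for the anchor.

Consider a selection with load vector $\bm t$. Let $U+x_a$ be the load of worker $a$ with the weights omitted, and put $V=kU+A$. Then
\begin{gather*}
|x_a-Q\Delta_a|\leqslant2W,\qquad X=\theta+Q\sum_{a\leqslant k}\Delta_a+\Delta_n,\qquad S(\bm t)=V+X+\bar w.
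\end{gather*}
In particular $\|\bm x\|\leqslant QW+2W\leqslant U/2$, so \eqref{eq:taylor} applies. Moreover $\|\bm t-\bm t^0\|_1\leqslant2\omega$, and $g$ is $2n$-Lipschitz in the $\ell_1$-norm, so
\begin{gather}
|g(\bm t)-g(\bm t^0)|\leqslant\mu\theta/2.\label{eq:perturb}
\end{gather}

For an exact selection, $X=\theta$ and $\|\bm x\|\leqslant2W$. Then $g(\bm t^0)\leqslant-\mu\theta+4c_2/C^2\leqslant-\mu\theta/2$, and $g(\bm t)\leqslant0$ by \eqref{eq:perturb}. Thus the instance is feasible and $\OPT\leqslant V+\theta+w^*\leqslant2V$.

Take $1/\delta=C'U$, with an integer constant $C'$ so large that $\delta<\varepsilon$ and $2nV\delta<\mu\theta/2$. By \eqref{eq:tol}, a $\delta$-solution has $g(\bm t)\leqslant\delta nS(\bm t)<\mu\theta/2$, and hence $g(\bm t^0)<\mu\theta$. It also has $X+\bar w\leqslant\theta+w^*$. Since $X-\theta$ is an integer, this forces $X\leqslant\theta$.

If $\Delta_a\neq0$ for some $a\leqslant k$, then $\|\bm x\|\geqslant Q/2$, and \eqref{eq:taylor} gives $g(\bm t^0)\geqslant c_1/4-\mu\theta\geqslant\mu\theta$. If only $\Delta_n$ is non-zero, then $X\leqslant\theta-1$, and \eqref{eq:taylor} gives $g(\bm t^0)\geqslant\mu(1-\theta)\geqslant\mu\theta$. Both are impossible, so the selection is exact. Then $X=\theta$, and $\bar w\leqslant w^*$. An optimal assignment is itself a $\delta$-solution, so $\OPT\in[V,2V]$. Finally, $1/\delta=\Theta(W^2)$ and $R/E=2$.

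\paragraph{The linear model.}
Here $R=k=E$, $k<\kappa\leqslant k+1$ and $\kappa<n$. First add $Hv_k$ to the weight of every option, where the integer $H$ exceeds the difference between the weights of any two selections. The order of the exact selections is unchanged, and every selection with $\Delta_k>0$ becomes heavier than every exact one. Then normalize the weights to $\omega=1/(4n)$.

Choose an integer $U=\Theta(W)$ with $(\kappa-k)U>W$ and, if $\kappa$ is not an integer, with $(k+1-\kappa)U\geqslant1$. An option of worker $a$ takes time $v_a+w$, and an option of the anchor takes time $w$. Add fixed tasks of time $U-b_a$ for each worker $a<k$, of time $(\kappa-k)U-b_k$ for worker $k$, and of time $U$ for the anchor. Add one more fixed task, of time $1/2$, for agent $\lfloor\kappa\rfloor$. This agent is worker $k$ if $\kappa$ is not an integer. Otherwise it is agent $k+1<n$, who has no other options. With $V=\kappa U$, every selection satisfies
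\begin{gather*}
S(\bm t)=V+\tfrac12+\sum_a\Delta_a+\bar w.
\end{gather*}

In an exact selection no load exceeds $U+\omega$, and $\kappa(U+\omega)\leqslant V+1/2$. So the instance is feasible and $\OPT\leqslant V+1/2+w^*\leqslant2V$.

Take $1/\delta=C'U$, with an integer constant $C'$ so large that $\delta<\varepsilon$ and $2nV\delta<1/4$. A $\delta$-solution then has $g(\bm t)<1/4$, and its cost forces $\sum_a\Delta_a\leqslant0$. If $\sum_a\Delta_a\leqslant-1$, the load of the anchor gives $g(\bm t)\geqslant\kappa U-S(\bm t)\geqslant1/2-\omega$. If $\Delta_a\geqslant1$ for some $a<k$, the load of that worker gives $g(\bm t)\geqslant\kappa(U+1)-S(\bm t)\geqslant1/2-\omega$. Both are impossible. Hence $\sum_a\Delta_a=0$, and $\Delta_a\leqslant0$ for all $a<k$.

The cost bound now gives $\bar w\leqslant w^*$, so $\Delta_k\leqslant0$ by the choice of $H$. It follows that $\bm\Delta=\bm 0$ and that the weight is minimal. As before, $\OPT\in[V,2V]$. Finally, $1/\delta=\Theta(W)$ and $R/E=1$.

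\paragraph{Completion.}
In both constructions the target enters only the fixed tasks, and there are at most $n+1$ of them. This proves (a) and (b). If the system is simple, give each task an option of time $3V$ for every agent that has none. The result is a MAAP instance. When an exact selection exists we still have $\OPT\leqslant2V$, so no $\delta$-solution uses a new option, and the arguments above are unchanged. This proves (c). \hfill\qed

\end{appendices}

\end{document}
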